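\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,float,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Distinguishability and Recovery Thresholds\\ for a Doubly Sparse Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one spike of density $p$ is observed through Wigner noise of density $q$, at a constant signal-to-noise ratio (SNR) $\theta$ and with $np\to\infty$. Dumitriu, Flynn, and Wang gave sufficient conditions for distinguishing and recovering such a spike. We weaken these conditions, allow any spike prior, and prove matching impossibility results under regularity assumptions. Distinguishing is possible at every SNR exactly when $1/p+n^2(1-q)\to\infty$. Strong recovery is possible exactly when $1/p+n(1-q)\to\infty$. For a prior with a density, exact recovery is possible exactly when $np(1-q)-\log(np)-\log\log(np)\to\infty$. For a finite prior we find the sharp threshold for exact recovery, which is $np(1-q)+\theta^2/(8p)\sim\log(np)$ for a Rademacher spike in Gaussian noise. The guarantees for finite priors hold in polynomial time once $1-q\gg1/n$, whereas the earlier Identical Search algorithm requires $1-q\ge\log(np)/(np)$.
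\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Random Matrix Model}
In a spiked Wigner model, a rank-one signal is added to a symmetric random matrix. The observer tries to \textit{distinguish} the sum from pure noise, or to \textit{recover} the signal. \citet{DFWa} introduced a version in which both terms are sparse:
\begin{align}\label{model}
X=\frac{\theta}{np}vv^T+\frac{1}{\sqrt{nq}}W\odot A~.
\end{align}
Each coordinate of $v$ is nonzero with probability $p$, the mask $A$ keeps each entry of the Wigner matrix $W$ with probability $q$, and $\theta>0$ is constant. The question posed by \citet{DFW} is which pairs $(p,q)$, and which priors, make each task solvable. We answer it for distinguishing, strong recovery, and exact recovery.

\subsection{The Spectral Approach and Impossibility}
\paragraph{PCA.} When $\theta>1$, $np\to\infty$, and $nq\gg\log n$, the top eigenpair of $X$ distinguishes and correlates with a sub-Gaussian spike \citep{DFWa}. This says nothing about $\theta<1$, and it does not give strong recovery.

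\paragraph{Impossibility.} Much is known when the noise is dense. For Gaussian noise, \citet{PWBM} and \citet{Banks} bounded the detection threshold, and \citet{EKJ} located it for fixed $p$ and bounded centered priors. \citet{BM} studied estimation as $p\to0$. \citet{HWX} found the sharp threshold for exact recovery when all nonzero coordinates of the spike are equal. These works do not cover $q<1$: the noise then has an atom at zero, and the relative entropy between a spiked and an unspiked entry is infinite. The impossibility theorem of \citet{DFW} concerns $np=O(1)$, where the spike vanishes with probability bounded away from zero. They leave impossibility for growing $np$ to future work.

\subsection{Beyond Spectral Methods: Thresholding Algorithms}
The main theorems of \citet[Theorems 2 and 3]{DFW} combine PCA with three other methods. Quadratic Thresholding, which extends \citet{DKWB}, needs $q\gtrsim p\log n$, and needs $q\gg(np)^2p\log n$ to recover a spike with, say, Gaussian coordinates. Diagonal Thresholding needs at least $q\gtrsim np^2\log(nq)$. Identical Search applies to a Rademacher spike and looks for entries equal to $\pm\theta/(np)$. It distinguishes when $1-q\gg(np)^{-2}$ and recovers exactly when $np(1-q)-\log(np)\to\infty$.

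\paragraph{Our Contribution.} We improve these theorems in four ways.
\begin{enumerate}
\item Distinguishing and strong recovery need no condition on $q$ when $p\to0$, and need no small-ball or moment condition on the prior.
\item Exact recovery extends from the Rademacher prior to every prior.
\item The new conditions are necessary. For finite priors, the sharp threshold adds the contributions of the noiseless and the noisy entries, so it is crossed in a region where neither suffices alone.
\item For finite priors, recovery takes polynomial time whenever $1-q\gg1/n$. This includes regimes where almost no row of the spike has a noiseless nonzero entry.
\end{enumerate}

\paragraph{Related Works.} Several tools below come from other settings. Certifying measurements by consistent cycles is standard for synchronization with outliers \citep{CG,LSL}, and \citet{CSG} give information-theoretic limits for that problem over finite alphabets. Guessing a small seed goes back to \citet{AKS} and was used for sparse PCA by \citet{DKWB} and \citet{HSV}. Our way of using a seed, to discard most coordinates before a spectral step, follows \citet{AKS} and \citet{Novikov}. For dense Gaussian noise and $p\lesssim1/\log n$, the runtime in Theorem~\ref{thm:time}.1 is essentially Novikov's. The additional idea here is that the mask supplies a seed, so that no search is needed. We also use a truncated power step \citep{YZ}, successive withholding as described by \citet{HWX}, and the entrywise score transformation of \citet{LKZ} and \citet{PWBM}.

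\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\odot$ for the entrywise product. For $T\subset[n]$, $X_T$ is the principal submatrix on $T$ and $v_T$ is the restriction of $v$. Vectors indexed by $T$ are padded with zeros when needed. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, may depend on $\theta$, the prior, and the noise, but not on $n$. An event holds with high probability (w.h.p.) if its probability tends to $1$.

\section{Model Setup}

\subsection{The Spike}
\begin{assumption}[Sparse Spike]\label{as:spike}
We have $v=b\odot\tilde v$, where the $b_i$ are i.i.d.\ $\mathrm{Ber}(p)$ and, independently, the $\tilde v_i$ are i.i.d.\ from a fixed law $\pi$ with $\pi(\{0\})=0$.
\end{assumption}
This contains the Rademacher, lower bounded, and small-ball priors of \citet{DFW}. Put $\sigma^2:=\E\tilde v_1^2\in(0,\infty]$. We call $\pi$ \textit{finite} if its support is finite. In that case $\Sigma:=\supp(\pi)\cup\{0\}$, and $\Delta$ is the least distance between two points of $\Sigma$.

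\subsection{The Noise}
\begin{assumption}[Sparse, Continuous, Sub-Gaussian Noise]\label{as:noise}
The matrices $W$ and $A$ are symmetric, have independent upper-triangular entries, and are independent of each other and of $v$. Each $A_{ij}$ is $\mathrm{Ber}(q)$. Each $W_{ij}$ is centered, has no atoms, and satisfies $\|W_{ij}\|_{\psi_2}\le K_2$ for a constant $K_2$.
\end{assumption}
The main theorems of \citet{DFW} are stated for such noise. Appendix~\ref{sec:atoms} allows atoms when $p\to0$. For sharp constants and impossibility we need more.

\begin{assumption}[Regular Noise]\label{as:regular}
The variables $W_{ij}$ $(i<j)$ and $W_{ii}/\sqrt2$ have a common fixed density $f$ with $\sqrt f\in H^1(\R)$. We take $f$ continuous and require $f(0)>0$. Its Fisher information is $F:=4\int((\sqrt f)')^2$.
\end{assumption}
For GOE noise, $f$ is the standard normal density and $F=1$.

\subsection{The Model}
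Throughout, Assumptions~\ref{as:spike} and~\ref{as:noise} hold, $\theta>0$ is fixed, and $np\to\infty$. We abbreviate
\[
k:=np,\qquad \rho:=1-q,\qquad a:=\frac{\theta}{k},\qquad \mu:=a\sqrt{nq},\qquad Y:=\frac{W\odot A}{\sqrt{nq}}~,
\]
with $Y=0$ if $q=0$. Thus $X=avv^T+Y$ and $k\mu^2=\theta^2q/p$. Let $S:=\supp(v)$ and $m:=|S|$. The \textit{clean graph} $G$ has vertex set $S$ and joins $i\ne j$ when $A_{ij}=0$. Given $S$, it is an Erd\H{o}s--R\'enyi graph $\mathcal G(m,\rho)$.

\subsection{The Tasks}
Let $\P$ be the law of \eqref{model} and $\Q$ the law with $v=0$.
\paragraph{Distinguishability.} Some test between $\P$ and $\Q$ has both error probabilities tending to $0$.
\paragraph{Recovery.} Under $\P$, an estimator $\hat v=\hat v(X)$ achieves
\begin{itemize}
\item \textbf{Strong Recovery} if $|\langle\hat v,v\rangle|/(\|\hat v\|\|v\|)\to1$ in probability;
\item \textbf{Exact Recovery} if $\hat v\in\{v,-v\}$ w.h.p.
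\end{itemize}
The parameters and distributions are known to the observer. We may therefore split the values of $n$ into finitely many cases and use a different algorithm in each. As with Identical Search, algorithms work with exact real numbers. We count an eigenvector computation as polynomial time.

\section{Main Results}

\subsection{Distinguishability}
\paragraph{Distinguishing Algorithms (Informal)} We use three tests.
\begin{itemize}
\item \textit{Zero Counting} (Lemma~\ref{lem:zero}) checks whether $X$ has too few zero entries.
\item \textit{Cycle Search} (Section~\ref{sec:cycle}) looks for distinct indices with $X_{ij}X_{i'j'}=X_{ij'}X_{i'j}\ne0$.
\item \textit{Seeded Thresholding} (Section~\ref{sec:seed}) grows small seeds into sparse unit vectors $z$ and thresholds $z^TXz$.
\end{itemize}

\begin{theorem}[Distinguishing]\label{thm:dist}\leavevmode
\begin{enumerate}
\item For every prior and every $\theta>0$, distinguishing is possible if
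\begin{align}\label{cond:dist}
1/p+n^2(1-q)\to\infty~.
\end{align}
\item Let $W$ be GOE, let $\supp(\pi)\subset[-B,B]$, and let $1/p+n^2(1-q)=O(1)$. Then distinguishing is possible if and only if it is possible with $q$ replaced by $1$. It is impossible if $\pi$ is centered and $\theta B^2<\liminf p$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 2 also applies along subsequences. So for GOE noise and a bounded centered prior, \eqref{cond:dist} is necessary and sufficient for distinguishing at every SNR. When $p$ is fixed and $n^2(1-q)=O(1)$, the critical SNR is the dense one of \citet{EKJ}.
\end{remark}

\subsection{Recovery}
\paragraph{Recovery Algorithms (Informal)} We use three estimators.
\begin{itemize}
\item \textit{Cycle Search} (Algorithm~\ref{alg:cycle}) certifies the noiseless entries that lie on even cycles, then solves for $v$.
\item \textit{Seeded Thresholding} (Algorithm~\ref{alg:seed}) uses a seed to discard most coordinates, then runs PCA on the rest.
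\item \textit{Rounding} (Section~\ref{sec:round}) turns a strong estimate into an exact one when the prior is finite.
\end{itemize}

\begin{theorem}[Strong Recovery]\label{thm:strong}\leavevmode
\begin{enumerate}
\item For every prior and every $\theta>0$, Strong Recovery is possible if
\begin{align}\label{cond:strong}
1/p+n(1-q)\to\infty~.
\end{align}
\item If the noise is regular, $\sigma<\infty$, and $\pi$ is not a point mass, then \eqref{cond:strong} is necessary.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact Recovery]\label{thm:exact}\leavevmode
\begin{enumerate}
\item For \textbf{every prior} and every $\theta>0$, Exact Recovery is possible if
\begin{align}\label{cond:exact}
np(1-q)-\log(np)-\log\log(np)\to\infty~.
\end{align}
If $\pi$ is purely atomic, the term $\log\log(np)$ may be dropped.
\item If $\pi$ \textbf{has a density}, $\sigma<\infty$, and the noise is regular, then \eqref{cond:exact} is necessary. If its left side tends to $-\infty$, every estimator succeeds with probability $o(1)$.
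\item If $\pi$ is \textbf{finite}, there is $c_0>0$ such that
\begin{enumerate}
\item Exact Recovery is possible for every $q$ when $p\le c_0/\log n$.
\end{enumerate}
Suppose also that the noise is regular and $\pi$ is not a point mass. Fix $\epsilon\in(0,1)$ and set
\[
\Lambda:=np(1-q)+\frac{F\theta^2\sigma^2\Delta^2}{8p}~.
\]
\begin{enumerate}\setcounter{enumii}{1}
\item Exact Recovery is possible when $\Lambda\ge(1+\epsilon)\log(np)$.
\item Every estimator succeeds with probability $o(1)$ when $\Lambda\le(1-\epsilon)\log(np)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{theorem}[Runtime]\label{thm:time}\leavevmode
\begin{enumerate}
\item If $p\to0$, then distinguishing and Strong Recovery take time $n^{O(1+np^2)}$, for every prior and every $q$.
\item If $\pi$ has an atom, there is $C_*$ such that Strong Recovery takes polynomial time whenever $p\to0$, $1-q\ge C_*/n$, and $1-q\gg(np)^{-2}$.
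\item If $\pi$ is finite and $1-q\gg1/n$, then Strong Recovery takes polynomial time. So does Exact Recovery under each of the sufficient conditions in Theorem~\ref{thm:exact}.
\end{enumerate}
\end{theorem}

The positive statements are assembled in Section~\ref{sec:assemble}. The converses are proved in Section~\ref{sec:imposs}.

\subsection{Interpretation of Main Results}
The Quadratic and Diagonal Thresholding conditions of \citet[Theorems 2 and 3]{DFW} force $p\to0$, where we read the latter with $nq\ge2$. Their exact recovery condition for Quadratic Thresholding forces $p\lesssim1/\log n$. Hence Theorems~\ref{thm:dist}--\ref{thm:exact} cover every regime that those two theorems obtain from thresholding or Identical Search, up to the value of $c_0$. Table~\ref{tab} compares the conditions.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
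Task & Prior & \citet{DFW} & This paper\\
\midrule
Distinguishing & Rademacher & $q\gtrsim p\log n$, or $k^2\rho\to\infty$ & $1/p+n^2\rho\to\infty$\\
 & small-ball & $q\gtrsim p\log n$ & same\\
\midrule
Strong Recovery & lower bounded & $q\gtrsim p\log n$ & $1/p+n\rho\to\infty$\\
 & small-ball & $q\gg k^2p\log n$ & same\\
\midrule
Exact Recovery & Rademacher & $q\gtrsim p\log n$, or $k\rho-\log k\to\infty$ & $\Lambda\ge(1+\epsilon)\log k$, or $k\rho-\log k\to\infty$\\
 & other finite & no theorem & same\\
 & with a density & no theorem & $k\rho-\log k-\log\log k\to\infty$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions, with $k=np$ and $\rho=1-q$. The PCA and Diagonal Thresholding conditions are given in the introduction.}\label{tab}
\end{table}

For two examples, take a Rademacher spike, GOE noise, and $\theta<1$. First let $p=\beta/\log n$ and $k\rho=\alpha\log n$. The threshold for Exact Recovery is then the curve $\alpha+\theta^2/(8\beta)=1$. Its endpoint $\alpha=1$ is the Identical Search threshold, and its endpoint $\alpha=0$ has the constant that \citet{HWX} found for a spike with equal nonzero coordinates. Next let $k=n^{0.6}$. The guarantee for Quadratic Thresholding takes superpolynomial time, and Identical Search needs $1-q\gtrsim n^{-0.6}\log n$. Theorem~\ref{thm:time} gives Exact Recovery in polynomial time for all $1-q\gg n^{-1}$.

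We do not prove a computational lower bound, and Cycle Search is an exhaustive search in general. We also do not treat $np=O(1)$, or weak recovery when \eqref{cond:strong} fails.

\section{Spike Support and Zero Counting}\label{sec:support}

Fix $\delta>0$ with $\pi(\{|x|\ge\delta\})\ge3/4$, and let $S_\delta:=\{i:|v_i|\ge\delta\}$. By Chebyshev's inequality, w.h.p.
\begin{align}\label{typical}
|m-k|\le k^{2/3}\qquad\text{and}\qquad|S_\delta|\ge 2k/3~.
\end{align}
By the law of large numbers, each atom $x$ of $\pi$ occurs $(1+o_P(1))\pi(\{x\})k$ times in $v$. If $\sigma<\infty$, then also $\|v\|^2=(1+o_P(1))\sigma^2k$ and $\max_j|v_j|=o_P(\sqrt k)$. We use these facts freely.

\begin{lemma}[Zero Counting]\label{lem:zero}
If $n^2p^4\rho\to\infty$, the number of zeros of $X$ above the diagonal distinguishes.
\end{lemma}
\begin{proof}
Almost surely, $X_{ij}=0$ exactly when $A_{ij}=0$ and $v_iv_j=0$. The count is $\Bin(\binom n2,\rho)$ under $\Q$, and $\Bin(\binom n2-\binom m2,\rho)$ under $\P$ given $m$. Both variances are at most $n^2\rho$. Threshold at $\rho(\binom n2-k^2/4)$. By \eqref{typical} and Chebyshev's inequality, each error is at most $o(1)+O(n^2\rho/(\rho k^2)^2)=o(1)$.
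\end{proof}

\section{Cycle Search}\label{sec:cycle}

If the prior is continuous, a noiseless nonzero entry cannot be recognized from its value. An even cycle of such entries can be. Consider a cycle on $2r\ge4$ distinct vertices of $[n]$, with successive edges $e_1,\dots,e_{2r}$. We call it \textit{balanced} if
\[
X_{e_1}X_{e_3}\cdots X_{e_{2r-1}}=X_{e_2}X_{e_4}\cdots X_{e_{2r}}\ne0~.
\]

\subsection{Main Results}

\begin{algorithm}[H]
\caption{Recovery by Cycle Search}\label{alg:cycle}
\begin{algorithmic}
\STATE Inputs: $X$ and $a$.
\STATE 1. Let $H$ be the union of all balanced cycles.
\STATE 2. Let $U$ be the vertex set of a largest non-bipartite component of $H$, with ties broken by least vertex.
\STATE \textbf{Output:} a vector $\hat v$ supported on $U$ with $a\hat v_i\hat v_j=X_{ij}$ on all edges of that component, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cycle Search]\label{thm:cycle}\leavevmode
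\begin{enumerate}
\item Algorithm~\ref{alg:cycle} achieves Strong Recovery if $k\rho\to\infty$, and Exact Recovery under \eqref{cond:exact}.
\item If $q<1/2$, cycles of length four suffice for Exact Recovery and for distinguishing, in time $O(n^4)$.
\item If $\pi$ is purely atomic, $H$ may be replaced by $G$. Part 1 still holds, and Exact Recovery needs only $k\rho-\log k\to\infty$. For finite $\pi$ this takes time $O(n^2)$.
\end{enumerate}
\end{theorem}

The proof uses no moments of the noise. It relies on three classical results.

\begin{fact}\label{fact:graph}
W.h.p., $\mathcal G(m,\rho)$ has a cycle of length $(1-o(1))m$ if $m\rho\to\infty$ \citep{Frieze}; is connected if $m\rho-\log m\to\infty$ \citep[Chapter 7]{Bollobas}; and has a Hamilton cycle if $m\rho-\log m-\log\log m\to\infty$ \citep{KS}.
\end{fact}

On the event \eqref{typical}, each of these conditions follows from the same condition with $k$ in place of $m$. Indeed, by monotonicity we may assume $k\rho\le2\log k$, and then $|m\rho-k\rho|\to0$.

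\subsection{Cycle Search Proof}
\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\textit{Balanced cycles.} Fix an even cycle. If one of its edges $e$ has $A_e=1$, then given all variables except $W_e$, at most one value of $W_e$ balances it. If no edge does, both products equal $a^r\prod_i v_i$, the product running over the vertices of the cycle. So almost surely the balanced cycles are exactly the even cycles of $G$. Under $\Q$ there are none.

\textit{The output.} The vector $v_U$ solves the equations in the algorithm. If $\hat v$ is any solution, the ratios $r_i=\hat v_i/v_i$ satisfy $r_ir_j=1$ along edges. An odd cycle forces $r_i^2=1$ at its vertices, and connectivity then gives $\hat v=\pm v_U$. A solution is found in time $O(n^2)$ by solving on one odd cycle and propagating.

\textit{Part 1.} Write $G=G_1\cup G_2$ with independent $G_1\sim\mathcal G(m,\rho_1)$ and $G_2\sim\mathcal G(m,1/m)$, where $1-\rho=(1-\rho_1)(1-1/m)$. Then $m\rho_1\ge m\rho-1$. By Fact~\ref{fact:graph}, w.h.p.\ $G_1$ has a cycle $\mathcal C$ of length $(1-o(1))m$, and of length $m$ under \eqref{cond:exact}.

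Choose two vertex-disjoint subpaths of $\mathcal C$, each with at least $m/3$ vertices. Each contains $\Omega(m^2)$ pairs of vertices at even distance along it. So w.h.p.\ $G_2$ contains such a chord in both subpaths. Replacing the stretch spanned by a chord with the chord itself changes the parity of the cycle's length.
\begin{itemize}
\item If $\mathcal C$ is odd, either replacement gives an even cycle. These two even cycles cover $\mathcal C$, so $H$ contains the odd cycle $\mathcal C$.
\item If $\mathcal C$ is even, then $\mathcal C\subset H$. Making both replacements gives an even cycle, so both chords lie in $H$. A chord and its stretch form an odd cycle.
\end{itemize}
In both cases $|U|\ge|\mathcal C|$. Under \eqref{cond:exact} this gives $U=S$ and Exact Recovery. In general, $U$ is a function of $(b,A)$ and so is independent of $\tilde v$. By exchangeability,
\[
\E\left[\|v_{S\setminus U}\|^2/\|v\|^2\,\middle|\,b,A\right]=1-|U|/m~,
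\]
which tends to $0$ in probability. This gives Strong Recovery.

\textit{Part 2.} Here \eqref{cond:exact} holds. Any two vertices of $S$ are joined by $\lfloor m/2\rfloor-1$ edge-disjoint paths of length three in the complete graph on $S$. Each lies in $G$ with probability at least $1/8$. By a union bound, w.h.p.\ every edge of $G$ lies on a four-cycle of $G$, so the four-cycles already give $H$. The existence of a balanced four-cycle distinguishes.

\textit{Part 3.} Almost surely, $\{i,j\}\in G$ exactly when $X_{ij}$ lies in the countable set $\{axy:x,y\text{ atoms of }\pi\}$. So $G$ is observable. Since $G\supset H$, the proof of Part 1 applies and shows that $G$ is non-bipartite w.h.p. If $k\rho-\log k\to\infty$, it is also connected, by Fact~\ref{fact:graph}.
\end{proof}

\section{Seeded Thresholding}\label{sec:seed}

In this section $p\to0$ and $q\ge1/2$. Put $s:=\lceil2k\rceil$. Let $\Pi(z)$ keep the $s$ coordinates of $z$ that are largest in absolute value and set the rest to zero. A \textit{seed} is a unit vector $w$. We will see that a correlation with $v$ of order $\sqrt p$ is enough for a seed to be useful.

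\subsection{Main Results}

\begin{algorithm}[H]
\caption{Seeded Thresholding}\label{alg:seed}
\begin{algorithmic}
\STATE Inputs: $X$, a seed $w$, and a constant $\epsilon_0\in(0,1)$.
\STATE 1. Let $T$ consist of the $\lfloor\epsilon_0n\rfloor$ indices with the largest $|(Xw)_i|$.
\STATE 2. Let $u$ be a top unit eigenvector of $X_T$.
\STATE \textbf{Output:} $\hat v(w):=\Pi(X\Pi(u))$, scaled to unit length if nonzero.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Seeds by Search]\label{thm:search}
Let $l=\lceil C_1np^2\rceil$, with $\epsilon_0$ small and $C_1$ large. Run Algorithm~\ref{alg:seed} on every unit vector $w\in\{0,\pm l^{-1/2}\}^n$, and let $z$ be the output with the largest $z^TXz$. Then $z$ achieves Strong Recovery and $z^TXz$ distinguishes. The runtime is $n^{O(1+np^2)}$.
\end{theorem}

\begin{theorem}[Seeds from the Mask]\label{thm:mask}
Let $x_0$ be an atom of $\pi$. Build a matching greedily from the pairs $i\ne j$ with $X_{ij}=ax_0^2$, stopping when it is maximal or has $\lfloor k/12\rfloor$ edges. Let $U$ be its vertex set and $w$ a top unit eigenvector of $X_U$. If $k^2\rho\to\infty$ and $n\rho\ge C_*$, with $\epsilon_0$ small and $C_*$ large, then $\hat v(w)$ achieves Strong Recovery. The runtime is polynomial.
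\end{theorem}

The constants in this section depend on $\theta$ only through a positive lower bound for it.

\subsection{Noise Control}
We use \citet[Corollary 4.4.8]{Vershynin}: a symmetric $r\times r$ matrix with independent centered upper-triangular entries of sub-Gaussian norm at most $K$ has norm at most $CK(\sqrt r+t)$ with probability at least $1-4e^{-t^2}$.

Condition on $(v,A)$. The entries of $Y$ then have sub-Gaussian norm at most $K_2\sqrt{2/n}$. Hence there is $C_0$ such that, for a set $U$ determined by $(v,A)$,
\begin{align}\label{fixedset}
\|Y_U\|\le C_0\sqrt{|U|/n}\qquad\text{with conditional probability at least }1-4e^{-|U|}~.
\end{align}
Taking $t^2=2r\log(en/r)$ and a union bound over $\binom nr\le(en/r)^r$ sets, we also get, for any integers $r=r_n\to\infty$ with $r\le n$,
\begin{align}\label{allsets}
\kappa(r):=\max_{|T|\le r}\|Y_T\|\le C_0\sqrt{(r/n)\log(en/r)}\qquad\text{w.h.p.}
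\end{align}
In particular $\kappa(3s)=o_P(1)$, because $p\to0$.

We need two deterministic inequalities. If $u$ is a top unit eigenvector of $X_T$, comparing its Rayleigh quotient with that of $v_T$ gives
\begin{align}\label{rayleigh}
a\langle u,v\rangle^2\ge a\|v_T\|^2-2\|Y_T\|~.
\end{align}
Next, let $x$ have at most $s$ nonzero coordinates, and let $R$ be the union of $\supp(x)$ and the indices kept by $\Pi(z)$. Since $\Pi(z)$ is a best $s$-sparse approximation of $z_R$, we have $\|\Pi(z)-z_R\|\le\|x-z_R\|$. Therefore
\begin{align}\label{truncate}
\|\Pi(z)-x\|\le2\|(z-x)_R\|,\qquad|R|\le2s~.
\end{align}

\subsection{Amplifying a Seed}
\begin{lemma}\label{lem:amplify}
There are constants $\epsilon_0$ and $L$ with the following property. Let $U$ be determined by $(v,A)$, and let the seed $w$ be supported in $U$ and determined by $(v,A,W_U)$. If w.h.p.\ $|U|\le k/6$ and $\langle w,v\rangle^2\ge L^2np^2$, then $\hat v(w)$ achieves Strong Recovery.
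\end{lemma}

\begin{proof}
Put $\gamma:=\theta\delta^2/4$, and choose $\epsilon_0$ with $C_0\sqrt{\epsilon_0\log(e/\epsilon_0)}\le\gamma/100$. Let $t:=\theta L\delta/2$.

\textit{Step 1: $T$ keeps a constant fraction of the spike.} We have $(Xw)_i=a\langle w,v\rangle v_i+(Yw)_i$. For $i\in S_\delta$, the first term has absolute value at least $2t/\sqrt n$.

Given $(v,A,W_U)$, the variables $(Yw)_i$ with $i\notin U$ are independent and centered, with variance at most $C/n$. Call such an $i$ \textit{bad} if $|(Yw)_i|\ge t/\sqrt n$. For large $L$, this has conditional probability at most $C/t^2\le\epsilon_0/4$. So w.h.p.\ there are at most $\epsilon_0n/2$ bad indices, and at most half of $S_\delta\setminus U$ is bad.

By \eqref{typical}, $|S_\delta\setminus U|\ge k/2$. Hence at least $k/4$ indices of $S_\delta$ satisfy $|(Xw)_i|>t/\sqrt n$. Every index satisfying this inequality is bad or lies in $S\cup U$. There are fewer than $\lfloor\epsilon_0n\rfloor$ of those, so $T$ contains all indices that satisfy it. Thus $a\|v_T\|^2\ge\gamma$.

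\textit{Step 2: PCA on $T$.} The bound \eqref{allsets} is uniform in $T$, so $\|Y_T\|\le\gamma/100$. Let $\bar v:=v_T/\|v_T\|$. By \eqref{rayleigh}, $\langle u,\bar v\rangle^2\ge0.98$. The sign of $u$ is immaterial, so we may assume $\|u-\bar v\|\le0.2$. By \eqref{truncate}, $u':=\Pi(u)$ satisfies $\|u'-\bar v\|\le0.4$. Since $u'$ is supported in $T$, we get $\langle u',v\rangle\ge0.6\|v_T\|$.

\textit{Step 3: the power step.} Write $Xu'=x+Yu'$, where $x:=a\langle u',v\rangle v$ has norm at least $0.6\gamma$. Both $x$ and $u'$ have at most $s$ nonzero coordinates, and $\|u'\|\le1$. So \eqref{truncate} gives $\|\Pi(Xu')-x\|\le2\kappa(3s)=o_P(1)$.
\end{proof}

\subsection{Seeded Thresholding Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:search}]
Take $C_1\ge L^2/\delta^2$. Since $p\to0$ and $k\to\infty$, we have $l=o(k)$. Let $U$ consist of the first $l$ elements of $S_\delta$, and let $w=\sgn(v_U)/\sqrt l$. This is one of the at most $(2n)^l$ seeds tried, and $\langle w,v\rangle^2\ge\delta^2l\ge L^2np^2$. Lemma~\ref{lem:amplify} gives $\langle\hat v(w),v\rangle^2=(1-o_P(1))\|v\|^2$.

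Every output $y$ of the algorithm satisfies $|y^TXy-a\langle y,v\rangle^2|\le\kappa(s)=o_P(1)$. Also $a\|v\|^2\ge\gamma$ w.h.p. Hence the maximizer $z$ achieves Strong Recovery, and $z^TXz>\gamma/2$ w.h.p. Under $\Q$ we have $z^TXz\le\kappa(s)<\gamma/2$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Almost surely, $X_{ij}=ax_0^2$ exactly when $A_{ij}=0$ and $v_iv_j=x_0^2$. So $U$ is determined by $(v,A)$, and $w$ by $(v,A,W_U)$. By construction $|U|\le k/6$. Each matched pair has $v_i^2+v_j^2\ge2x_0^2$, so $\|v_U\|^2\ge x_0^2|U|$.

We next bound $|U|$ from below. W.h.p.\ the set $\{i:v_i=x_0\}$ contains disjoint sets $S_1$ and $S_2$ of sizes $r$ and $2r$, where $r=\lfloor\pi(\{x_0\})k/4\rfloor$. Go through $S_1$, matching each vertex to an unused $G$-neighbor in $S_2$ when there is one. Given the past, each attempt succeeds with probability at least $1-q^r\ge\frac12\min\{1,r\rho\}$. Since $k^2\rho\to\infty$, w.h.p.\ this produces a matching of size at least $c\min\{k,k^2\rho\}$. A maximal matching has at least half the size of any other. So w.h.p., for large $n$,
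\[
|U|\ge c'\min\{k,k^2\rho\}=c'np^2\min\{1/p,n\rho\}\ge c'C_*np^2~,
\]
where $c'$ does not depend on $C_*$. The first inequality also shows $|U|\to\infty$. Now \eqref{fixedset} gives, w.h.p.,
\[
\frac{\|Y_U\|}{a\|v_U\|^2}\le\frac{C_0}{\theta x_0^2}\sqrt{\frac{np^2}{|U|}}\le\frac14
\]
for large $C_*$. By \eqref{rayleigh}, $\langle w,v\rangle^2\ge x_0^2|U|/2$, which is at least $L^2np^2$ for large $C_*$. Lemma~\ref{lem:amplify} applies.
\end{proof}

\section{Rounding for Finite Priors}\label{sec:round}

\subsection{Main Result}
\begin{theorem}[Exact Recovery by Rounding]\label{thm:round}
Let $\pi$ be finite, $p\to0$, and $q\ge1/2$. There is $c_0>0$ such that Exact Recovery is possible in each of the following cases:
\begin{enumerate}
\item $p\le c_0/\log n$;
\item $p>c_0/\log n$, $q\to1$, the noise is regular, and $\Lambda\ge(1+\epsilon)\log k$ for a fixed $\epsilon>0$.
\end{enumerate}
The algorithm solves Strong Recovery on $O(1)$ principal submatrices and uses polynomial additional time.
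\end{theorem}

\subsection{Rounding Proof}
\begin{proof}[Proof of Theorem~\ref{thm:round}]
Partition $[n]$ into $M\ge3$ blocks of nearly equal size, where $M$ is constant. Fix a block $V$ and put $n'=n-|V|$.

\textit{An estimate outside the block.} The matrix $\sqrt{n/n'}\,X_{V^c}$ follows \eqref{model} in dimension $n'$, with the same $p,q$ and with SNR $\theta\sqrt{n'/n}\ge\theta/2$. Section~\ref{sec:seed} gives a unit vector $z$ that strongly recovers $v_{V^c}$. One of the vectors $\pm\sigma\sqrt{n'p}\,z$ is within $o_P(\sqrt k)$ of $v_{V^c}$. Round both coordinatewise to $\Sigma$, and let $u$ be the rounding that moved less.

Then $\|u-\omega v_{V^c}\|^2=o_P(k)$ for some sign $\omega=\omega_V$. Both vectors have entries in the finite set $\Sigma\cup(-\Sigma)$, so they differ in $o_P(k)$ coordinates. Every atom occurs $\Omega(k)$ times in $v_{V^c}$, so w.h.p.\ $\omega\Sigma=\Sigma$.

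It suffices to recover $\omega_Vv_V$ for each block. Indeed, for two blocks $V,V'$, w.h.p.\ $\omega_V\omega_{V'}$ is the sign of the inner product of their vectors $u$ over $(V\cup V')^c$.

Condition on $v$ and $X_{V^c}$, and rename $\omega v$ as $v$. Thus $v\in\Sigma^n$, and $u_j=v_j$ for all but $o(k)$ indices $j\notin V$. The noise entries between $V$ and $V^c$ keep their original joint law.

\textit{Case 1.} For $i\in V$, round
\[
\frac{(Xu)_i}{a\|u\|^2}=v_i\frac{\langle v,u\rangle}{\|u\|^2}+\frac{(Yu)_i}{a\|u\|^2}
\]
to $\Sigma$. The first term is $v_i+o(1)$, uniformly in $i$. The second is a sum of independent centered terms and has sub-Gaussian norm at most $C/(a\|u\|\sqrt n)\le C'\sqrt p$. So the rounding is wrong with probability at most $2e^{-c/p}$. This is $O(n^{-2})$ if $c_0$ is small, and a union bound finishes this case.

\textit{Case 2.} Here $\mu\to0$ and $\log k\sim\log n$. Let $Z$ have density $f$. The score $-f'/f$ has mean $0$ and variance $F$, and $\E\psi_0'(Z)=\E[\psi_0(Z)(-f'/f)(Z)]$ for $\psi_0\in C_c^\infty(\R)$. Take $\psi_0$ close to the score in $L^2(f)$, and set $\psi:=(\psi_0-\E\psi_0(Z))\,\E\psi_0'(Z)/\Var\psi_0(Z)$. Then $\psi$ and its derivatives are bounded, and
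\[
\E\psi(Z)=0,\qquad\E\psi'(Z)=\E\psi(Z)^2=:F'~,
\]
with $F'$ as close to $F$ as we wish. Taylor expansion gives
\begin{align}\label{taylor}
\E e^{-h\psi(Z+h)}=1-F'h^2/2+O(|h|^3)~.
\end{align}

Fix a large constant $\lambda$. For distinct $x,y\in\Sigma$, $i\in V$, and $j\in\supp(u)$, put $h_j:=\mu(x-y)u_j/2$ and
\[
D_{ij}(x,y):=\begin{cases}
\lambda,&X_{ij}=axu_j,\\
-\lambda,&X_{ij}=ayu_j,\\
h_j\,\psi\big(\sqrt{nq}\,X_{ij}-\mu(x+y)u_j/2\big),&\text{otherwise.}
\end{cases}
\]
The cap $\lambda$ limits the damage done by a noiseless entry at which $u_j$ is wrong. Estimate $v_i$ by the $x$ for which $\sum_jD_{ij}(x,y)>0$ for all $y\ne x$. There is at most one such $x$, since $D_{ij}(y,x)=-D_{ij}(x,y)$.

Let $x=v_i$ and $y\ne x$. If $u_j=v_j$, then by \eqref{taylor},
\[
\E e^{-D_{ij}}=\rho e^{-\lambda}+q\,\E e^{-h_j\psi(Z+h_j)}=1-(1-e^{-\lambda})\rho-qF'h_j^2/2+O(\mu^3)~.
\]
There are $(1-1/M+o(1))k$ such indices $j\in\supp(u)$, and over them $\sum h_j^2\ge(1-1/M-o(1))k\mu^2\sigma^2\Delta^2/4$.

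If $u_j\ne v_j$, then $|D_{ij}|\le\lambda$ for large $n$, and on $\{A_{ij}=1\}$ we have $D_{ij}=h_j\psi(W_{ij}+O(\mu))$ almost surely. So $\E e^{-D_{ij}}\le1+e^\lambda\rho+O(\mu^2)$. There are $o(k)$ such indices.

Recall that $k\mu^2=\theta^2q/p$. By independence and Markov's inequality,
\[
\P\Big(\sum_jD_{ij}(x,y)\le0\Big)\le\exp\left(-\Big(1-\frac1M\Big)\Big[(1-e^{-\lambda})k\rho+\frac{F'\theta^2\sigma^2\Delta^2}{8p}\Big]+o(\Lambda)\right).
\]
For $M,\lambda$ large and $F'$ close to $F$, this is at most $n^{-1-\epsilon/2}$. A union bound over $i$ and $y$ finishes the proof.
\end{proof}

\section{Proofs of the Positive Results}\label{sec:assemble}

If $q<1/2$, Theorem~\ref{thm:cycle}.2 solves all three tasks in polynomial time. So assume $q\ge1/2$.

\paragraph{Theorem~\ref{thm:dist}.1.} Condition \eqref{cond:dist} implies $\max\{1/p,n^2p^4\rho\}\to\infty$. Use Theorem~\ref{thm:search} when the first term is larger, and Lemma~\ref{lem:zero} otherwise.

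\paragraph{Theorem~\ref{thm:strong}.1.} Condition \eqref{cond:strong} implies $\max\{1/p,k\rho\}\to\infty$. Use Theorem~\ref{thm:search} when the first term is larger, and Theorem~\ref{thm:cycle}.1 otherwise.

\paragraph{Theorem~\ref{thm:exact}.} Part 1 is contained in Theorem~\ref{thm:cycle}, and Part 3(a) is Theorem~\ref{thm:round}.1. For Part 3(b), use Theorem~\ref{thm:cycle}.3 when $k\rho\ge(1+\epsilon/2)\log k$. Otherwise $q\to1$ and $1/p\gtrsim\log k\to\infty$, so one of the two cases of Theorem~\ref{thm:round} applies.

\paragraph{Theorem~\ref{thm:time}.} Parts 1 and 2 are Theorems~\ref{thm:search} and~\ref{thm:mask}. For Strong Recovery in Part 3, use Theorem~\ref{thm:cycle}.3 when $k\rho\ge1/p$. Otherwise $p\to0$. If $np^2\le1$, use Part 1. If $np^2>1$, then $k^2\rho\ge n\rho\to\infty$ and Part 2 applies. The same algorithms apply to the submatrices in Theorem~\ref{thm:round}, and all other steps toward Exact Recovery for a finite prior take polynomial time. \qed

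\section{Impossibility}\label{sec:imposs}

\subsection{Shifts of Regular Noise}
For densities $P,Q$, the affinity $\beta=\int\sqrt{PQ}$ is multiplicative over products. It controls total variation through $\mathrm{TV}(P,Q)\le\sqrt{1-\beta^2}\le1-\beta^2/2$. Define
\[
\beta(h):=\int\sqrt{f(z)f(z+h)}\,dz,\qquad g_h(z):=\sqrt{f(z)f(z+h)}/\beta(h)~.
\]

\begin{lemma}\label{lem:shift}
Let the noise be regular.
\begin{enumerate}
\item $\beta(h)\ge1-Fh^2/8$ for all $h$.
\item Shifting distinct upper-triangular entries of $W$ by a vector $\mathbf h$ changes their joint law by at most $\sqrt F\|\mathbf h\|/2$ in total variation.
\item If $Z\sim g_h$, then as $h\to0$, $\log(f(Z+h)/f(Z))$ has mean $o(h^2)$ and second moment $O(h^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_h=\sqrt{f(\cdot+h)}$. Since $r_0\in H^1$, we have $\int(r_h-r_0)^2\le Fh^2/4$, and $(r_h-r_0)/h\to r_0'$ in $L^2$. The first fact gives Part 1. A diagonal entry has affinity $\beta(h/\sqrt2)$, which obeys the same bound. So the affinity in Part 2 is at least $1-F\|\mathbf h\|^2/8$, and Part 2 follows.

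For Part 3, we use that for all $t>0$,
\[
t\log^2t\le(t-1)^2\qquad\text{and}\qquad|2t\log t-t^2+1|\le C|t-1|^3/(t+1)~.
\]
The second inequality holds because its left side vanishes to third order at $1$, is bounded near $0$, and is $O(t^2)$ at infinity. Let $\phi=2\log(r_h/r_0)$, with $\phi=0$ where $r_hr_0=0$. The first inequality gives $\int r_hr_0\phi^2\le4\int(r_h-r_0)^2=O(h^2)$.

Let $\chi_h=|r_h-r_0|/(r_h+r_0)\le1$, with $0/0=0$. Since $\int(r_h^2-r_0^2)=0$, the second inequality gives
\[
h^{-2}\Big|\int r_hr_0\phi\Big|\le Ch^{-2}\int(r_h-r_0)^2\chi_h\le2C\int\Big(\frac{r_h-r_0}h-r_0'\Big)^2+2C\int(r_0')^2\chi_h~.
\]
On $\{f>0\}$ we have $\chi_h\to0$ pointwise, and $r_0'=0$ almost everywhere on $\{f=0\}$. So the right side tends to $0$ by dominated convergence. As $\beta(h)\to1$, Part 3 follows.
\end{proof}

We will twice use the following observation. Let $\varpi$ be the posterior probability of the true value of a discrete unknown. A guess that lists at most two values contains the truth with probability at most $2t+\P(\varpi>t)$, for any $t>0$. Hence
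\begin{align}\label{posterior}
\varpi\to0\text{ in probability}\quad\Longrightarrow\quad\text{every such guess succeeds with probability }o(1)~.
\end{align}

\subsection{Distinguishability}
\begin{proof}[Proof of Theorem~\ref{thm:dist}.2]
Here $\rho=O(n^{-2})$ and $na=\theta/p=O(1)$. Let $X^0:=avv^T+W/\sqrt n$ be the dense observation, with $v=0$ under the null.

Suppose a test distinguishes from $X$. The event that all $A_{ij}=1$ has probability $q^{n(n+1)/2}\ge c$, so both errors still vanish conditionally on it. On this event the noise is $W/\sqrt{nq}$, whose relative entropy with respect to $W/\sqrt n$ is $O(n^2\rho^2)=o(1)$. So the same test distinguishes from $X^0$.

Conversely, the log-likelihood ratio of the dense model is
\[
\Phi(X^0)=\log\E_u\exp\Big(\frac{na}2u^TX^0u-\frac{na^2}4\|u\|^4\Big)~,
\]
where $u$ is drawn from the spike prior. If the dense model is distinguishable, then $\Phi(X^0)$ tends in probability to $+\infty$ under the planted law and to $-\infty$ under the null. Under either law,
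\[
\E|\Phi(X)-\Phi(X^0)|\le\frac{naB^2}2\sum_{i,j}\frac{\E|W_{ij}|\,\E|A_{ij}/\sqrt q-1|}{\sqrt n}=O(n^{3/2}\rho)=o(1)~.
\]
So the sign of $\Phi(X)$ distinguishes.

Finally, let $\pi$ be centered and let $u,u'$ be independent spikes. By Hoeffding's lemma, $\E e^{t\langle u,u'\rangle}\le e^{t^2nB^4/2}$ for all $t$. Averaging over $t\sim N(0,na^2)$, we find under the null that
\[
\E e^{2\Phi(X^0)}=\E\exp\Big(\frac{na^2}2\langle u,u'\rangle^2\Big)\le\Big(1-\frac{\theta^2B^4}{p^2}\Big)^{-1/2}=O(1)~.
\]
By Cauchy--Schwarz, events of vanishing null probability then have vanishing planted probability. So the dense model is not distinguishable.
\end{proof}

\subsection{Strong Recovery}
\begin{proof}[Proof of Theorem~\ref{thm:strong}.2]
If \eqref{cond:strong} fails, pass to a subsequence on which $p\ge c$ and $\rho\le C/n$. Then $\mu=O(n^{-1/2})$. Suppose $\hat v$ achieves Strong Recovery, and scale it to norm $\sigma\sqrt k$. There is then a sign $\omega=\omega(v,X)$ with $\|\omega\hat v(X)-v\|^2=o_P(n)$.

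Pick $I$ uniformly from $[n]$, and obtain $v'$ from $v$ by resampling coordinate $I$. Given $(I,v,v')$, draw observations $X,X'$ with spikes $v,v'$ from a maximal coupling. Each of $(v,X)$ and $(v',X')$ follows the model and is independent of $I$. With $\omega'=\omega(v',X')$, it follows that
\[
\omega\hat v_I(X)-v_I=o_P(1)\qquad\text{and}\qquad\omega'\hat v_I(X')-v_I'=o_P(1)~.
\]
Since $\|v-v'\|=O_P(1)$ and $\|\hat v\|\ge c\sqrt n$, we also have $\P(X=X',\,\omega\ne\omega')\to0$. Therefore
\begin{align}\label{contradiction}
\P(X=X',\ |v_I-v'_I|\ge d)\to0\qquad\text{for every }d>0~.
\end{align}

As $\pi$ is not a point mass, there are $d,B>0$ for which the following event has probability bounded below: $|v_I-v_I'|\ge d$, $|v_I|\le B$, $|v'_I|\le B$, $\|v\|^2\le2\sigma^2n$, and $\max_j|v_j|=o(\sqrt n)$. On this event, the laws of $\sqrt{nq}\,X$ and $\sqrt{nq}\,X'$ differ only in the $n$ entries of row $I$. They differ by shifts $h_j$ with $\max_j|h_j|=o(1)$ and $\sum_jh_j^2=O(1)$. By Lemma~\ref{lem:shift}.1, their affinity is at least $q^n\prod_j(1-Fh_j^2/8)\ge c$. So $X=X'$ with conditional probability bounded below, contradicting \eqref{contradiction}.
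\end{proof}

\subsection{Exact Recovery: Prior with a Density}
We show that one noiseless entry does not determine a coordinate, because the observer cannot tell which entry it is.

\begin{proof}[Proof of Theorem~\ref{thm:exact}.2]
Suppose $k\rho\le\log k+\log\log k+t$ along a subsequence, for a fixed $t\in\R$. We show that along it every estimator fails with probability at least $(1+e^t)^{-1}-o(1)$. Both claims follow. Note that $q\to1$. Condition throughout on a support $S$ with $|m-k|\le k^{2/3}$.

For $i\in S$, let $E_i$ be the event that $A_{ii}=1$ and $i$ has degree at most one in $G$. We claim that, uniformly in $i$ and in the estimator,
\begin{align}\label{leaf}
\P(\hat v=\pm v\mid E_i)=o(1)~.
\end{align}

\textit{Step 1: a simpler experiment.} Put $h=k^{-3/4}$ and $\eta=h/\mu=k^{1/4}/(\theta\sqrt{nq})\to0$. Write $v_i=\xi+\eta\zeta$ with $\xi\in\eta\mathbb Z$ and $\zeta\in[0,1)$. Reveal to the observer $\xi$, the degree of $i$, and all $v_j$ with $j\ne i$. An exact estimate then determines $\zeta$. The only entries that carry further information about $\zeta$ are the $X_{ij}$ with $j\in S$. They are equivalent to
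\[
R_j=h\zeta v_j+A_{ij}W_{ij}\quad(j\in S\setminus\{i\}),\qquad R_i=h\zeta(v_i+\xi)+W_{ii}~.
\]
We make two changes, each of which alters the joint law by $o(1)$ in total variation.

First, delete the shifts in all coordinates with $A_{ij}=1$. The deleted vector has norm $O_P(h\sqrt k)=o_P(1)$, so Lemma~\ref{lem:shift}.2 applies. Second, replace the density of $v_i$ by its averages over the cells of the grid $\eta\mathbb Z$. These averages converge to the density in $L^1$. Now $\zeta$ is uniform and independent of the revealed data.

\textit{Step 2: guessing $\zeta$.} If $i$ has degree zero, $\zeta$ is independent of all the data and cannot be guessed.

If $i$ has degree one, its neighbor $J$ is uniform in $S\setminus\{i\}$. We have $R_J=h\zeta v_J$, and the other $R_j$ with $j\ne i$ are i.i.d.\ with density $f$. Almost surely $J$ is the only $j\ne i$ with $R_j=h\zeta v_j$, so guessing $\zeta$ means guessing $J$.

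Let $\varphi_j$ be the uniform density on the segment between $0$ and $hv_j$. Since $h\max_j|v_j|=o_P(1)$, w.h.p.\ $f(0)/2\le f\le2f(0)$ on all these segments. The posterior probability of $J=j$ is then proportional to $w_j:=\varphi_j(R_j)/f(R_j)$. The true neighbor has $w_J\le2/(f(0)h|v_J|)=O_P(1/h)$.

Fix $B$ with $\pi(\{\delta\le|x|\le B\})>0$. W.h.p.\ there are $\Omega(k)$ indices $j\ne i,J$ with $\delta\le|v_j|\le B$. For each, independently, $R_j$ lands in its segment with probability $\Omega(h)$, and then $w_j\ge1/(2f(0)Bh)$. Since $kh\to\infty$, w.h.p.\ $\sum_jw_j\ge ck$. So the posterior probability of the true $J$ is $O_P(k^{-1/4})$. By \eqref{posterior}, this proves \eqref{leaf}.

\textit{Step 3: such a vertex exists.} Let $N=\sum_{i\in S}\mathbf 1_{E_i}$. Since $(1+d)e^{-d}$ decreases in $d\ge0$,
\[
\E N=mq\,\P(\Bin(m-1,\rho)\le1)=(1+o(1))\,k(1+k\rho)e^{-k\rho}\ge(1-o(1))e^{-t}~.
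\]
For $i\ne j$, ignoring the entry $A_{ij}$ gives $\P(E_i\cap E_j)\le[q\,\P(\Bin(m-2,\rho)\le1)]^2\le\P(E_i)^2/q^2$. So $\E N^2\le\E N+(\E N)^2/q^2$. By \eqref{leaf}, $\E[N\mathbf 1_{\hat v\ne\pm v}]=(1-o(1))\E N$. Cauchy--Schwarz now gives
\[
\P(\hat v\ne\pm v)\ge\frac{(1-o(1))(\E N)^2}{\E N^2}\ge\frac{1-o(1)}{1+e^t}~.\qedhere
\]
\end{proof}

\subsection{Exact Recovery: Finite Prior}
\begin{proof}[Proof of Theorem~\ref{thm:exact}.3(c)]
The hypothesis gives $\rho=O(\log k/k)$ and $\mu^2=O(\log k/k)$. If $p\le1/2$, choose $x,y\in\Sigma$ with $x\ne0$ and $|x-y|=\Delta$. If $p>1/2$, choose two distinct atoms $x,y$ of $\pi$. In both cases $\P(v_1=y)\ge c\,\P(v_1=x)$, and
\begin{align}\label{budget}
k\rho+\frac{F\theta^2\sigma^2(x-y)^2}{8p}\le(1-\epsilon)\log k+O(1)~.
\end{align}
Condition on a typical $v$, as in Section~\ref{sec:support}. Let $R$ be a set of $\lfloor k/\log^2k\rfloor$ indices with $v_i=x$. For $i\in R$, let $v^{(i)}$ be $v$ with coordinate $i$ changed to $y$.

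Give the observer $A$ as well as $X$. The posterior probability of $v^{(i)}$, divided by that of $v$, is at least $c\prod_{j\in S}\ell_{ij}$. Here, with $h_j=\mu(x-y)v_j$,
\[
\ell_{ij}=A_{ij}\frac{f(W_{ij}+h_j)}{f(W_{ij})}\quad(j\ne i),\qquad
\ell_{ii}=A_{ii}\frac{f\big((W_{ii}+\mu(x^2-y^2))/\sqrt2\big)}{f(W_{ii}/\sqrt2)}~.
\]
Split the product into $I_i=\prod_{j\in R}\ell_{ij}$ and $O_i=\prod_{j\in S\setminus R}\ell_{ij}$. The variables $O_i$ are independent of each other and of the family $(I_i)$.

\textit{The inner factor.} For any densities $P,Q$, the event $\{Q/P<1/2\}$ has $P$-probability at most $2\,\mathrm{TV}(P,Q)$. So by Lemma~\ref{lem:shift}.2,
\begin{align}\label{inner}
\P(I_i<1/2)\le|R|\rho+O(\mu\sqrt{|R|})=o(1)~.
\end{align}

\textit{The outer factor.} All sums and products are now over $j\in S\setminus R$. We have $\max_j|h_j|\to0$ and
\[
\sum_jh_j^2\le(1+o(1))\theta^2\sigma^2(x-y)^2/p=O(\log k)~.
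\]
With probability at least $q^m=e^{-k\rho-o(1)}$, every $A_{ij}$ equals $1$. Work on this event, and let $\tilde\P$ be the law under which the $W_{ij}$ are independent with densities $g_{h_j}$. Where these densities are positive,
\[
\prod_jf(W_{ij})=O_i^{-1/2}\prod_j\beta(h_j)g_{h_j}(W_{ij})~.
\]
By Lemma~\ref{lem:shift}.3, under $\tilde\P$ the variable $\log O_i$ has mean $o(\log k)$ and variance $O(\log k)$. Hence $\tilde\P(|\log O_i|\le\frac\epsilon4\log k)\to1$. By Lemma~\ref{lem:shift}.1 and \eqref{budget},
\[
\P(O_i\ge k^{-\epsilon/4})\ge(1-o(1))\,e^{-k\rho}k^{-\epsilon/8}\prod_j\beta(h_j)\ge k^{-1+7\epsilon/8-o(1)}~.
\]

\textit{Conclusion.} By independence, w.h.p.\ at least $k^{3\epsilon/4}$ indices $i\in R$ have $O_i\ge k^{-\epsilon/4}$. Conditionally on $(O_i)$, \eqref{inner} and Markov's inequality show that w.h.p.\ at least half of them have $I_i\ge1/2$. The posterior ratios then sum to at least $ck^{\epsilon/2}$. So the posterior probability of $v$ tends to $0$ in probability, and \eqref{posterior} applies to the guess $\{\hat v,-\hat v\}$.
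\end{proof}

\appendix
\section{Appendix: Noise with Atoms}\label{sec:atoms}

The thresholding algorithms of \citet{DFW} do not need continuous noise. The corresponding solvability statements here do not need it either. We make no runtime claim in this appendix.

\begin{theorem}
Allow the $W_{ij}$ in Assumption~\ref{as:noise} to have atoms. If $p\to0$, then distinguishing and Strong Recovery are possible for every $q$ and every prior. Theorem~\ref{thm:exact}.3(a) also holds, with a smaller $c_0$.
\end{theorem}

\begin{proof}
Let $q_0=2^{-400}$. The proofs of Theorems~\ref{thm:search} and~\ref{thm:round}.1 do not use continuity, and they hold for $q\ge q_0$ with different constants. So assume $q<q_0$.

\textit{Case 1: $k\log(1/q)<2000\log n$.} Then $k=O(\log n)$ and $q=n^{-o(1)}$. So $\max_{i,j}|Y_{ij}|\le n^{-1/3}$ w.h.p., while $a\gtrsim1/\log n$. Let $j$ maximize $X_{jj}$. Comparing $X_{jj}$ with $a\delta^2/2$ distinguishes, and under $\P$ we have $|v_j|\ge\delta/2$ w.h.p.

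By \eqref{truncate}, applying $\Pi$ to column $j$ gives $av_jv$ up to an error of norm $O(\sqrt k\,n^{-1/3})=o(a)$. This is Strong Recovery. If $\pi$ is finite, then $X_{ij}/\sqrt{aX_{jj}}=\sgn(v_j)v_i+o(1)$ uniformly in $i$, and rounding to $\Sigma\cup(-\Sigma)$ is exact.

\textit{Case 2: $k\log(1/q)\ge2000\log n$.} Put $t=\lfloor k/2\rfloor$, so that $t\le m\le3t$ w.h.p. Call a pair \textit{noisy} if $A_{ij}=1$. The following hold w.h.p.
\begin{itemize}
\item Every set of $t$ vertices spans at most $t^2/200$ noisy pairs. The failure probability is at most $n^t2^{t^2}q^{t^2/200}\le(nq^{t/400})^t\to0$.
\item Every $i\in[n]$ has $A_{ij}=1$ for at most $t/4$ indices $j\in S$. The failure probability is at most $n2^{3t}q^{t/4}\le nq^{t/5}\to0$.
\end{itemize}
Search for a vector $u$, with support $T$ of size $t$, such that $X_{ij}=au_iu_j$ for all but $t^2/200$ pairs in $T$. Any such $u$ satisfies $v_iv_j=u_iu_j$ for all but $t^2/100$ pairs in $T$. So none exists under $\Q$, whereas under $\P$ a restriction of $v$ qualifies. This distinguishes.

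Under $\P$, take any such $u$ and put $r_i=v_i/u_i$ for $i\in T$. For large $t$, at least $0.97t^2$ ordered pairs have $r_ir_j=1$. So some $i$ has $r_j=1/r_i$ for at least $0.97t$ indices $j$. These indices lie in $S$ and span more than $t^2/100$ pairs. One of those pairs has product $1$, so their common value is a sign $\omega$. By the second event, every $i\in[n]$ has $X_{ij}/(au_j)=\omega v_i$ for at least $0.72t$ indices $j\in T$. A majority vote recovers $\omega v$ exactly.
\end{proof}

\end{document}
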